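# A Short Route to the Smoothness of Matrix-Valued Kernels on Product Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of a vector Gaussian process on the product of a sphere and a Euclidean space is a matrix-valued kernel. Porcu, Peron, Massa and Emery (2024) showed that, under isotropy and stationarity, the Sobolev smoothness of this kernel is equivalent to a weighted square summability of its Gegenbauer-Hermite spectrum.

This paper gives a simpler proof of their theorem, for all dimensions and all orders of smoothness. One integration by parts, identical for the spherical and the Euclidean variables, is followed by Parseval's identity. The argument uses no gamma function asymptotics, treats the circle together with the other spheres, and never differentiates an infinite series. It also computes the Sobolev norm exactly.

## 1 Introduction

### 1.1 Context

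The subject of this paper is the regularity of covariance kernels of $p$-variate Gaussian processes indexed by $\mathbb S^d\times\mathbb R^k$, such as several climate variables recorded over the globe and over time.

For scalar processes on spheres, Lang and Schwab (2015) characterized weighted Sobolev regularity of the kernel by the decay of its spectrum. Clarke De la Cerda et al. (2018) added a time variable by means of Hermite polynomials, and Alegría et al. (2024) treated products of spheres. The matrix-valued result on $\mathbb S^d\times\mathbb R^k$ is Theorem 3.3 of Porcu et al. (2024), restated below as Theorem 3.2. Theirs is the only earlier proof of the full statement that we know.

### 1.2 Why Another Proof?

Following the pattern of Lang and Schwab (2015) and Clarke De la Cerda et al. (2018), the original proof differentiates the expansion of the kernel term by term. It evaluates the resulting integrals from the derivative and norm formulas for Gegenbauer polynomials with shifted parameters, and estimates them through ratios of gamma functions. The case $d=1$ needs its own computation. A decomposition of sets of multi-indices and a four-case comparison then dispose of the intermediate derivatives. Altogether, four lemmas and two propositions precede the theorem. Moreover, when the kernel is only assumed to lie in the Sobolev space, termwise differentiation needs a further justification, which is left implicit there.

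The tools that replace these steps are classical. Orthogonality of the derivatives of Jacobi polynomials underlies approximation theory in weighted Sobolev spaces (Guo and Wang, 2004). Left-definite theory derives such spaces from the Hermite and Jacobi differential equations (Everitt et al., 2000; 2007). For Gaussian measures, applying Parseval's identity to each derivative is standard; see Adcock et al. (2026, Section 7.1). The closest antecedent of our lemma is Domínguez et al. (2011, Lemmas 5.5 and 5.6), on associated Legendre functions. There, as here, a boundary value must vanish because a certain integral would otherwise diverge. We rely on these ideas, but on none of the Sobolev space results of these works.

### 1.3 Challenges and Contribution

The difficulty is to relate the coefficients of a function to those of its mixed derivatives, with no pointwise control at the ends of the interval or at infinity. Our contribution is to arrange the ideas above so that one short lemma does this for all $k+1$ variables. In detail:

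**a)** Lemma A.1 gives a single identity, from which the orthogonality of the differentiated basis, its norms, and the coefficients of every derivative all follow;

**b)** Proposition 3.1 identifies the Sobolev space isometrically with a weighted sequence space;

**c)** Theorem 3.2 is then obtained by comparing degrees;

**d)** Corollary 3.3 records that the two sufficient conditions of Porcu et al. (2024, Corollary 3.4) are also necessary.

### 1.4 Outline and Notation

Section 2 recalls the setting, and Section 3 states the results. Section 4 checks the norm formula on an example, and Section 5 concludes. The proofs are in Appendix A.

The integers $p,d,k\ge1$ and $\zeta,m\ge0$ are fixed, and $\mathbb Z_+=\{0,1,\dots\}$. For multi-indices, $|\boldsymbol\alpha|=\sum_l\alpha_l$ and $\boldsymbol\alpha^{\boldsymbol\beta}=\prod_l\alpha_l^{\beta_l}$, and inequalities are componentwise. Empty products and $0^0$ equal one. We write $\|\cdot\|_F$ for the Frobenius norm and $\chi$ for an indicator. The relation $f\sim g$ means $cg\le f\le Cg$, with positive constants depending only on $(d,k,\zeta,m)$.

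## 2 Vector Gaussian Processes

Let $\boldsymbol Z$ be a zero-mean $p$-variate Gaussian process on $\mathbb S^d\times\mathbb R^k$, isotropic in the first variable and stationary in the second:

$$
\operatorname{cov}\big(\boldsymbol Z(\boldsymbol x,\boldsymbol t),\boldsymbol Z(\boldsymbol x',\boldsymbol t')\big)=\boldsymbol K(\langle\boldsymbol x,\boldsymbol x'\rangle,\boldsymbol t-\boldsymbol t').
$$

By a *kernel* we mean a continuous function $\boldsymbol K:[-1,1]\times\mathbb R^k\to\mathbb R^{p\times p}$ that arises in this way. Every kernel has a uniformly convergent expansion (Alegría et al., 2019, Theorem 6.2)

$$
\boldsymbol K(s,\boldsymbol h)=\sum_{n=0}^\infty N_n\,\boldsymbol C_n^d(\boldsymbol h)\,\mathcal G_n(s),\tag{1}
$$

where the $\boldsymbol C_n^d$ are stationary matrix-valued covariances with $\sum_nN_n\boldsymbol C_n^d(\boldsymbol 0)$ convergent. Here $\mathcal G_n$ is the Gegenbauer polynomial of degree $n$ and parameter $(d-1)/2$, scaled so that $\mathcal G_n(1)=1$. For $d=1$ it is the Chebyshev polynomial of the first kind. The number $N_n$ is the dimension of the space of spherical harmonics of degree $n$:

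$$
N_0=1,\qquad N_n=\binom{n+d-1}{d-1}+\binom{n+d-2}{d-1},\quad n\ge1.\tag{2}
$$

Equation (1) serves only to define the spectrum that appears in the theorem.

## 3 Regularity of Matrix-Valued Kernels

> **The Short Route**
>
> 1. Integrate by parts against the differential equation of the basis.
> 2. Apply Parseval's identity to each derivative.
> 3. Compare the degrees of the resulting weights.

### 3.1 The Orthonormal Basis

Let $X=(-1,1)\times\mathbb R^k$. Number its coordinates $(s,h_1,\dots,h_k)$ by $l=0,1,\dots,k$, and let $\partial_l$ be the corresponding partial derivatives. Elements of $\Omega_k=\mathbb Z_+\times\mathbb Z_+^k$ are written $\boldsymbol a=(n,\boldsymbol\alpha)$ and $\boldsymbol b=(j,\boldsymbol\beta)$, with components numbered in the same way. Put

$$
\partial^{\boldsymbol b}=\partial_0^{b_0}\cdots\partial_k^{b_k},\qquad
w_{\boldsymbol b}(s,\boldsymbol h)=(1-s^2)^{d/2-1+j}\,(2\pi)^{-k/2}e^{-\|\boldsymbol h\|^2/2},\qquad
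\langle u,v\rangle_{\boldsymbol b}=\int_Xuv\,w_{\boldsymbol b}.
$$

Let $H_r$ be the Hermite polynomial of degree $r$, orthonormal for the standard Gaussian measure, and let $\Phi_{\boldsymbol\alpha}(\boldsymbol h)=\prod_{l=1}^kH_{\alpha_l}(h_l)$. We use three textbook facts, valid for every $d\ge1$.

*Orthogonality* (Dai and Xu, 2013, Chapter 1). With $c_d=\int_{-1}^1(1-s^2)^{d/2-1}\,\mathrm ds$,

$$
\int_{-1}^1\mathcal G_n(s)\,\mathcal G_{n'}(s)\,(1-s^2)^{d/2-1}\,\mathrm ds=\frac{c_d}{N_n}\,\delta_{n,n'}.\tag{3}
$$

*Differential equations* (Olver et al., 2010, Table 18.8.1).

$$
(1-s^2)\,\mathcal G_n''-d\,s\,\mathcal G_n'=-n(n+d-1)\,\mathcal G_n,\qquad H_r''(t)-tH_r'(t)=-rH_r(t).\tag{4}
$$

*Density* (Szegő, 1975, Theorems 3.1.5 and 5.7.1). Polynomials are dense in $L^2$ for an integrable weight on $(-1,1)$ and for the Gaussian weight on $\mathbb R$. By taking products, they are dense in each $L^2(w_{\boldsymbol b})$.

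In particular, an orthonormal basis of $L^2(w_{\boldsymbol 0})$ is given by

$$
e_{\boldsymbol a}(s,\boldsymbol h)=(N_n/c_d)^{1/2}\,\mathcal G_n(s)\,\Phi_{\boldsymbol\alpha}(\boldsymbol h),\qquad\boldsymbol a\in\Omega_k.
$$

For a scalar or matrix-valued $f\in L^2(w_{\boldsymbol 0})$, we write $\widehat f_{\boldsymbol a}=\int_Xf\,e_{\boldsymbol a}\,w_{\boldsymbol 0}$.

### 3.2 The Spectrum of the Kernel

Let $\boldsymbol\nu$ be the standard Gaussian measure on $\mathbb R^k$. The *Gegenbauer-Hermite spectrum* of $\boldsymbol K$ consists of the matrices

$$
\boldsymbol\gamma_{n,\boldsymbol\alpha}^d=\int_{\mathbb R^k}\boldsymbol C_n^d\,\Phi_{\boldsymbol\alpha}\,\mathrm d\boldsymbol\nu.
$$

A kernel is bounded, so it belongs to $L^2(w_{\boldsymbol 0})$. Integrating (1) against $e_{\boldsymbol a}w_{\boldsymbol 0}$ and using (3) gives

$$
\widehat{\boldsymbol K}_{\boldsymbol a}=(c_dN_n)^{1/2}\,\boldsymbol\gamma_{n,\boldsymbol\alpha}^d.\tag{5}
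$$

For a positive weight $\mu$ on $\Omega_k$, the spectrum is said to belong to $\ell^2(\mu)$ when $\sum_{n,\boldsymbol\alpha}\|\boldsymbol\gamma^d_{n,\boldsymbol\alpha}\|_F^2\,\mu_{n,\boldsymbol\alpha}<\infty$.

### 3.3 The Sobolev Spaces

Let $B=\{(j,\boldsymbol\beta)\in\Omega_k:j\le\zeta,\ |\boldsymbol\beta|\le m\}$. Denote by $\mathcal C$ the space of functions $\boldsymbol R:X\to\mathbb R^{p\times p}$ whose derivatives $\partial^{\boldsymbol b}\boldsymbol R$, $\boldsymbol b\in B$, exist, are continuous, and satisfy

$$
\|\boldsymbol R\|^2_{W^{\zeta,m}_{d,k}}:=\sum_{\boldsymbol b\in B}\int_X\|\partial^{\boldsymbol b}\boldsymbol R\|_F^2\,w_{\boldsymbol b}<\infty.\tag{6}
$$

As in Porcu et al. (2024), $W^{\zeta,m}_{d,k}$ is the completion of $\mathcal C$ in this norm. A Cauchy sequence is identified with its limit in $L^2(w_{\boldsymbol 0})$. The proof of Proposition 3.1 shows that this identification is one-to-one on the completion.

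### 3.4 Quantifying Smoothness

Define

$$
P(n)=\sum_{j=0}^\zeta\ \prod_{i=0}^{j-1}(n-i)(n+i+d-1),\qquad
Q(\boldsymbol\alpha)=\sum_{|\boldsymbol\beta|\le m}\ \prod_{l=1}^k\prod_{i=0}^{\beta_l-1}(\alpha_l-i).
$$

For $(n,\boldsymbol\alpha)\in\Omega_k$, all summands are nonnegative, and those with $j=0$ or $\boldsymbol\beta=\boldsymbol 0$ equal one. Hence $P,Q\ge1$. These two polynomials describe the Sobolev norm exactly.

**Proposition 3.1.** *The space $W^{\zeta,m}_{d,k}$ consists of the matrix-valued functions $\boldsymbol R\in L^2(w_{\boldsymbol 0})$ for which the following series is finite, and for these functions*

$$
\|\boldsymbol R\|^2_{W^{\zeta,m}_{d,k}}=\sum_{\boldsymbol a\in\Omega_k}P(n)\,Q(\boldsymbol\alpha)\,\|\widehat{\boldsymbol R}_{\boldsymbol a}\|_F^2.\tag{7}
$$

The main theorem follows from the growth of $N_n$, $P$ and $Q$ (see Appendix A.2).

**Theorem 3.2** (Porcu et al., 2024, Theorem 3.3)**.** *Let*

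$$
\widetilde\mu^{\zeta,m}_{n,\boldsymbol\alpha}=(n+1)^{d-1}\Big[1+(n+1)^{2\zeta}\chi_{n\ge\zeta}\Big]\Big[1+\sum_{|\boldsymbol\beta|=m}\boldsymbol\alpha^{\boldsymbol\beta}\chi_{\boldsymbol\alpha\ge\boldsymbol\beta}\Big].\tag{8}
$$

*A kernel $\boldsymbol K$ belongs to $W^{\zeta,m}_{d,k}$ if and only if its spectrum belongs to $\ell^2(\widetilde\mu^{\zeta,m})$. In that case,*

$$
\|\boldsymbol K\|^2_{W^{\zeta,m}_{d,k}}=c_d\sum_{n,\boldsymbol\alpha}N_nP(n)Q(\boldsymbol\alpha)\,\|\boldsymbol\gamma^d_{n,\boldsymbol\alpha}\|_F^2\ \sim\ \sum_{n,\boldsymbol\alpha}\widetilde\mu^{\zeta,m}_{n,\boldsymbol\alpha}\,\|\boldsymbol\gamma^d_{n,\boldsymbol\alpha}\|_F^2.\tag{9}
$$

**Corollary 3.3.** *Theorem 3.2 remains true when $\widetilde\mu^{\zeta,m}$ is replaced by any of the following weights:*

1. *the weight (8) with both indicators deleted;*
2. $(n+1)^{d-1}\,[1+(n+1)^{2\zeta}]\,[1+|\boldsymbol\alpha|^m]$;
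3. $(n+1)^{d-1+2\zeta}\,(1+|\boldsymbol\alpha|)^m$.

**Remark 3.1.** The first two weights are those of Porcu et al. (2024, Corollary 3.4), where only sufficiency is stated.

## 4 Example

The constants in (9) can be checked by hand. Take $k=\zeta=m=1$ and $\boldsymbol K(s,h)=s\cos(h)\,\boldsymbol A$, with $\boldsymbol A$ symmetric and positive semidefinite. The four terms of (6) add up to

$$
\|\boldsymbol A\|_F^2\int_X\big(s^2+(1-s^2)\big)\big(\cos^2h+\sin^2h\big)\,w_{\boldsymbol 0}=c_d\,\|\boldsymbol A\|_F^2.
$$

Since $\mathcal G_1(s)=s$ and $N_1=d+1$, the spectrum vanishes except for

$$
\boldsymbol\gamma^d_{1,2r}=\frac{(-1)^re^{-1/2}}{(d+1)\sqrt{(2r)!}}\,\boldsymbol A,\qquad r\in\mathbb Z_+.
$$

Here $P(1)=d+1$ and $Q(2r)=1+2r$, so the exact expression in (9) equals

$$
c_d\,\|\boldsymbol A\|_F^2\;e^{-1}\sum_{r=0}^\infty\frac{1+2r}{(2r)!}=c_d\,\|\boldsymbol A\|_F^2\;e^{-1}(\cosh1+\sinh1)=c_d\,\|\boldsymbol A\|_F^2,
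$$

in agreement with the direct computation.

## 5 Conclusions

The spectral characterization of smoothness on $\mathbb S^d\times\mathbb R^k$ amounts to Parseval's identity for each derivative, with weights read from the eigenvalues in (4). Because these weights are exact, the intermediate derivatives can be summed along with the others and need no separate estimate. Positive definiteness plays no role in Proposition 3.1. Like the original theorem, the result concerns the kernel and makes no assertion about sample paths.

## A Appendix

### A.1 A Technical Lemma

To handle all coordinates together, set

$$
\sigma_0=1-s^2,\quad\lambda_0(r)=r(r+d-1),\qquad\text{and}\qquad\sigma_l=1,\quad\lambda_l(r)=r\quad(1\le l\le k),
$$

and define

$$
\Lambda_{\boldsymbol b}(\boldsymbol a)=\prod_{l=0}^k\ \prod_{i=0}^{b_l-1}\big(\lambda_l(a_l)-\lambda_l(i)\big).
$$

This number is positive if $\boldsymbol a\ge\boldsymbol b$ and zero otherwise. Since $\lambda_0(n)-\lambda_0(i)=(n-i)(n+i+d-1)$, we have $\sum_{\boldsymbol b\in B}\Lambda_{\boldsymbol b}(\boldsymbol a)=P(n)Q(\boldsymbol\alpha)$.

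**Lemma A.1.** *Let $p=1$ and $f\in\mathcal C$. For all $\boldsymbol a\in\Omega_k$ and $\boldsymbol b\in B$,*

$$
\langle\partial^{\boldsymbol b}f,\partial^{\boldsymbol b}e_{\boldsymbol a}\rangle_{\boldsymbol b}=\Lambda_{\boldsymbol b}(\boldsymbol a)\,\widehat f_{\boldsymbol a}.
$$

*Proof.* We use induction on the order of the derivative, the case $\boldsymbol b=\boldsymbol 0$ being the definition of $\widehat f_{\boldsymbol a}$. Given a nonzero $\boldsymbol b'\in B$, lower its first nonzero component, say the $l$-th, by one to obtain $\boldsymbol b\in B$. With $\kappa=\lambda_l(a_l)-\lambda_l(b_l)$, we have

$$
\partial^{\boldsymbol b'}=\partial_l\partial^{\boldsymbol b},\qquad w_{\boldsymbol b'}=\sigma_lw_{\boldsymbol b},\qquad\Lambda_{\boldsymbol b'}(\boldsymbol a)=\kappa\,\Lambda_{\boldsymbol b}(\boldsymbol a).
$$

Differentiating the equations (4) $i$ times gives

$$
(1-s^2)\,\mathcal G_n^{(i+2)}-(d+2i)\,s\,\mathcal G_n^{(i+1)}=-\big(\lambda_0(n)-\lambda_0(i)\big)\,\mathcal G_n^{(i)},\qquad
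H_r^{(i+2)}-tH_r^{(i+1)}=-(r-i)H_r^{(i)}.
$$

With $i=b_l$, the equation for coordinate $l$ says that $\partial_l\big(w_{\boldsymbol b'}\,\partial^{\boldsymbol b'}e_{\boldsymbol a}\big)=-\kappa\,w_{\boldsymbol b}\,\partial^{\boldsymbol b}e_{\boldsymbol a}$. Therefore $g=(\partial^{\boldsymbol b}f)(\partial^{\boldsymbol b'}e_{\boldsymbol a})\,w_{\boldsymbol b'}$ satisfies

$$
\partial_lg=(\partial^{\boldsymbol b'}f)(\partial^{\boldsymbol b'}e_{\boldsymbol a})\,w_{\boldsymbol b'}-\kappa\,(\partial^{\boldsymbol b}f)(\partial^{\boldsymbol b}e_{\boldsymbol a})\,w_{\boldsymbol b},
\qquad
g/\sigma_l=(\partial^{\boldsymbol b}f)(\partial^{\boldsymbol b'}e_{\boldsymbol a})\,w_{\boldsymbol b}.
$$

All three products are integrable on $X$, by (6) and the Cauchy-Schwarz inequality. By Fubini's theorem, $\partial_lg$ and $g/\sigma_l$ are integrable in coordinate $l$ for almost every value of the other coordinates. Fix such a value. Integrability of $\partial_lg$ gives $g$ a finite limit at each end of the coordinate interval. Integrability of $g/\sigma_l$ forces both limits to be zero, because $1/(1-s^2)$ is not integrable near $\pm1$, and the constant $1$ is not integrable near $\pm\infty$.

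Hence $\int_X\partial_lg=0$, that is,

$$
\langle\partial^{\boldsymbol b'}f,\partial^{\boldsymbol b'}e_{\boldsymbol a}\rangle_{\boldsymbol b'}=\kappa\,\langle\partial^{\boldsymbol b}f,\partial^{\boldsymbol b}e_{\boldsymbol a}\rangle_{\boldsymbol b}=\Lambda_{\boldsymbol b'}(\boldsymbol a)\,\widehat f_{\boldsymbol a}.\qquad\square
$$

### A.2 Proofs of the Main Results

*Proof of Proposition 3.1.* A squared Frobenius norm is a sum over entries, so we may take $p=1$. Fix $\boldsymbol b\in B$.

Polynomials belong to $\mathcal C$. Lemma A.1 with $f=e_{\boldsymbol a'}$ therefore shows that the functions $\partial^{\boldsymbol b}e_{\boldsymbol a}$, $\boldsymbol a\ge\boldsymbol b$, are orthogonal in $L^2(w_{\boldsymbol b})$, with squared norms $\Lambda_{\boldsymbol b}(\boldsymbol a)$. They are products of univariate polynomials of exact degrees $a_l-b_l$, so they span all polynomials and form an orthogonal basis. For any $f\in\mathcal C$, Parseval's identity and Lemma A.1 now give

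$$
\int_X(\partial^{\boldsymbol b}f)^2\,w_{\boldsymbol b}=\sum_{\boldsymbol a\ge\boldsymbol b}\frac{\langle\partial^{\boldsymbol b}f,\partial^{\boldsymbol b}e_{\boldsymbol a}\rangle_{\boldsymbol b}^2}{\Lambda_{\boldsymbol b}(\boldsymbol a)}=\sum_{\boldsymbol a\in\Omega_k}\Lambda_{\boldsymbol b}(\boldsymbol a)\,\widehat f_{\boldsymbol a}^{\;2}.
$$

Summing over $\boldsymbol b\in B$ proves (7) on $\mathcal C$.

Let $V$ be the space of $f\in L^2(w_{\boldsymbol 0})$ for which the series in (7) is finite, with that series as squared norm. Since $PQ\ge1$, the coefficient map takes $V$ isometrically onto $\ell^2(PQ)$, and convergence in $V$ implies convergence in $L^2(w_{\boldsymbol 0})$. Thus $V$ is complete and contains $\mathcal C$ isometrically. Finite linear combinations of the $e_{\boldsymbol a}$ lie in $\mathcal C$ and are dense in $V$. So $V$ is the completion of $\mathcal C$. $\square$

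*Proof of Theorem 3.2.* By Proposition 3.1 and Equation (5), it suffices to show that

$$
N_n\,P(n)\,Q(\boldsymbol\alpha)\ \sim\ (n+1)^{d-1}\,(n+1)^{2\zeta}\,(1+|\boldsymbol\alpha|)^m\ \sim\ \widetilde\mu^{\zeta,m}_{n,\boldsymbol\alpha}.\tag{10}
$$

We compare factor by factor. All factors are positive, so each comparison may ignore finitely many values of its variable.

For large $n$, Equation (2) makes $N_n$ a polynomial of degree $d-1$, while $P(n)$ and the first bracket of (8) are polynomials of degree $2\zeta$. This settles the first two factors.

For the third, let $r=\alpha_l$ be the largest component of $\boldsymbol\alpha$. We may assume $r>2m$. Both $Q(\boldsymbol\alpha)$ and the second bracket of (8) are sums of a fixed number of terms in $[0,r^m]$. In each sum, the term with $\beta_l=m$ and all other components of $\boldsymbol\beta$ zero is at least $(r/2)^m$. Both sums are therefore $\sim r^m\sim(1+|\boldsymbol\alpha|)^m$. $\square$

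*Proof of Corollary 3.3.* The comparison just made is unchanged if the indicators are deleted, and $1+|\boldsymbol\alpha|^m\sim(1+|\boldsymbol\alpha|)^m$. Hence all three weights are equivalent to the middle expression in (10). $\square$
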